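# Online Learning with Memory: The Minimax Regret against All Stationary Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret for loss functions with memory is usually measured against a fixed decision, although the best response to such losses may be a cycle. We compete with all stationary sequences of decisions, which include cycles of every length started at a random phase. For Lipschitz losses with memory $m$ on any compact metric space $\mathcal K$, with full information and an oblivious adversary, we show that the minimax regret is $\Theta(\sqrt{mT}\,\Gamma_{T/m}(\mathcal K^m))$. Here $\Gamma$ is a truncation of Talagrand's chaining functional, and the constants are universal. Against fixed decisions the same formula holds with $\mathcal K$ in place of $\mathcal K^m$. Neither convexity nor mixing is assumed.

We then consider nonconvex quadratic losses in dimension $n$, such as the mean reversion criterion of Anava, Hazan and Mannor. If the unit-norm constraint is imposed in mean square, a polynomial-time algorithm attains the optimal regret $O(\sqrt{mT\log(mn+1)})$. Under the exact constraint, the problem for general quadratic losses is NP-hard when $m$ is part of the input.

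## 1 Introduction

When a loss depends on the last $m$ decisions, it may be best to keep moving. Take decisions in $[0,1]$ and the loss $f(x,x')=-|x-x'|$. Every fixed decision has loss $0$, while alternating between the endpoints has loss $-1$. This function meets the assumptions of Anava, Hazan and Mannor [AHM13], so a player with zero regret in their sense can miss the optimum by $T$. The same gap occurs in their application to statistical arbitrage.

The aim of [AHM13] was to characterize learning with memory and to identify the price of the memory, conjectured there to be $\Theta(\sqrt{mT})$. We determine this price for Lipschitz losses on every compact metric space. We do so both for fixed decisions and for Hannan's original benchmark [Han57], the best response to the average loss. With memory, that response is a stationary sequence.

The table lists the resulting minimax rates, each of which is capped at $T$. They assume full information and an oblivious adversary.

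| Losses | Against fixed decisions | Against stationary sequences |
|---|---|---|
| Lipschitz, any compact $\mathcal K$ | $\sqrt{mT}\,\Gamma_{T/m}(\mathcal K)$ | $\sqrt{mT}\,\Gamma_{T/m}(\mathcal K^m)$ |
| Bounded, $N$ decisions | $\sqrt{mT\log N}$ (known) | $m\sqrt{T\log N}$ |
| Lipschitz, unit ball or sphere in $\mathbb R^n$ | $\sqrt{mnT}$ | $m\sqrt{nT}$ |
| Quadratic, mean-square constraint | | $\sqrt{mT\log(mn+1)}$ |

In particular, on every compact space with at least two points, sublinear regret against stationary sequences is possible exactly when $m=o(\sqrt T)$. Our theorems also give the price of competing with sequences of a given period $p$ whose phase is chosen in hindsight.

The difficulty is that good cycles can be exponentially long in $m$ and need not mix. A small change in a stationary law may therefore take very long to show in the player's behavior. Our algorithm avoids this wait. Whenever it changes its law, it replaces its recent history by a nearby *imagined* history that has exactly the new law, and continues from there. After $m$ rounds the loss has forgotten the substitution, so errors do not accumulate.

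The general algorithm takes time exponential in $m$. For quadratic losses under a mean-square constraint it can be run on Gaussian laws, and it becomes efficient.

### 1.1 Related work

Losses with memory were introduced in [MOSW02], and regret against fixed decisions is now called policy regret [ADT12]. Its rate for finitely many decisions follows from work on switching costs [GVW10, AT18]. For convex losses, see [AHM13, AHM15] and the tight dependence on $m$ in [KDK23]. Nonconvex quadratic losses with memory are treated against fixed comparators in [GSMH21]. Dynamic regret bounds such as [QJEZ26] allow moving comparators but grow with their path length, which is linear in $T$ for a cycle.

Two existing methods apply to cycles over $N$ decisions. The first treats each cycle of length $P$ as an expert. It gives regret $O(\sqrt{mPT\log N}+mT/P)$ against stationary sequences, a bound of order $(mT)^{2/3}$ for the best $P$. The second views the problem as a Markov decision process with $N^{m-1}$ states. The analyses in [EKM09, YMS09] then need a uniform mixing assumption, which fails here. Those in [DH13, CT21] avoid it, but their bounds are polynomial in the number of states. They compete with policies from a fixed initial state, which is a different benchmark.

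We use several known tools. Regularized learning over occupation measures appears in [DGS14], and over steady-state covariances in [CHK+18]. Weighted entropies on trees come from metrical task systems [BCLL19]. Memoryless learning on metric spaces is studied in [KSU19], and majorizing measures are applied to online learning in [BDR21]. The matrix entropy is used in [WK06], and rounding through a matrix square root in [AL17, CDST19]. Our lower bounds combine the repeated losses of delayed prediction [WO02] with Talagrand's separated trees [Tal21].

## 2 Online learning with memory

The player first chooses $x_{1-m},\dots,x_0\in\mathcal K$. In round $t=1,\dots,T$ she chooses $x_t\in\mathcal K$, possibly at random. She suffers $f_t(x_{t-m+1},\dots,x_t)$ and then observes the whole function $f_t$. We call $m$ consecutive decisions a *window*. We assume the following.

1. $(\mathcal K,d)$ is a compact metric space of diameter $D>0$. For a fixed $r\in[1,\infty]$, each power $\mathcal K^l$ carries the metric $d(w,w')=\big(\frac1l\sum_i d(w_i,w_i')^r\big)^{1/r}$.
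2. Every $f_t:\mathcal K^m\to\mathbb R$ is 1-Lipschitz. The case $r=2$ is the Lipschitz assumption of [AHM13] with $G=1/\sqrt m$. The case $r=\infty$ with the discrete metric allows all losses with values in $[0,1]$.
3. The losses are fixed before play begins.

A random sequence $(u_t)_{t\in\mathbb Z}$ is *$p$-stationary* if its law is invariant under the shift by $p$, and *stationary* if $p=1$. For a given $p$, the regret is

$$R_T=\sum_{t=1}^T\mathbb E f_t(x_{t-m+1},\dots,x_t)-\inf_{u\ p\text{-stationary}}\ \sum_{t=1}^T\mathbb E f_t(u_{t-m+1},\dots,u_t).\tag{1}$$

The comparators include every deterministic sequence of period $p$, and every cycle of any length started at a uniformly random phase.

For $p=1$ the benchmark equals $T\,e(\bar f)$, where $\bar f=\frac1T\sum_t f_t$ and $e(f)$ is the least expected value of $f$ under a stationary sequence. This is essentially the strongest attainable benchmark that depends only on $\bar f$. Indeed, closing $x_1,\dots,x_T$ into a cycle changes fewer than $m$ windows. So if the adversary repeats one loss $f$, every sequence of decisions loses at least $T\,e(f)-mD$.

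We now define the complexity measure. A *chain* on a metric space $\mathcal X$ is a sequence of partitions $\mathcal A_0=\{\mathcal X\},\mathcal A_1,\dots$, each refining the previous one, with $|\mathcal A_j|\le2^{2^j}$. Let $A_j(x)$ be the cell of $\mathcal A_j$ that contains $x$. For $k\ge1$ and $J=\lfloor\log_2k\rfloor$, set

$$\Gamma_k(\mathcal X)=\inf_{\text{chains}}\ \sup_{x\in\mathcal X}\ \sum_{j=0}^J2^{j/2}\operatorname{diam}A_j(x).$$

Without the truncation at $J$, this is Talagrand's functional $\gamma_2(\mathcal X)$. Throughout the paper,

$$s=\max\{m,p\}\le T,\qquad k=\lfloor T/s\rfloor,$$

and $c$ denotes positive universal constants.

### 2.1 Algorithm and analysis

We describe the algorithm for finite $\mathcal K$. In general it is run on a finite $D/(3T)$-net.

Let $B$ be the least multiple of $p$ with $B\ge m$, so that $s\le B<2s$. Split the rounds into at most $2k$ blocks of length $B$, padding the last block with zero losses. For a law $\nu$ on $\mathcal K^{m+B}$ and $0\le i\le B$, let $\nu^{(i)}$ be the law of entries $i+1,\dots,i+m$. We call $\nu$ a *plan* if $\nu^{(0)}=\nu^{(B)}$. The plans form a polytope.

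Fix a chain on $\mathcal X=\mathcal K^m$ that attains $\gamma=\Gamma_k(\mathcal X)$. The cells of $\mathcal A_J$ have diameter at most $\varepsilon=\gamma\sqrt{2/k}$. For a cell $A\in\mathcal A_j$ with $j\ge1$, let $\Delta_A$ be the diameter of its parent in $\mathcal A_{j-1}$. For laws $\mu,\mu'$ on $\mathcal X$ define

$$\rho(\mu,\mu')=\sum_{j,A}\Delta_A|\mu(A)-\mu'(A)|,\qquad \psi(\mu)=\sqrt2\,\gamma\sum_{j,A}2^{-j/2}\Delta_A\,\mu(A)\ln\mu(A),$$

where the sums run over $1\le j\le J$ and $A\in\mathcal A_j$. Extend these to plans by

$$\Psi(\nu)=\psi(\nu^{(0)})+\frac1B\sum_{i=1}^B\psi(\nu^{(i)}),\qquad \bar\rho(\nu,\tilde\nu)^2=\rho(\nu^{(0)},\tilde\nu^{(0)})^2+\frac1B\sum_{i=1}^B\rho(\nu^{(i)},\tilde\nu^{(i)})^2.\tag{2}$$

Choose a point $w_A$ in every cell, and put $\hat f(w)=f(w_{A_J(w)})$. Then $|f-\hat f|\le\varepsilon$ for 1-Lipschitz $f$. Writing $\mu(f)$ for an expectation, the loss of a plan in block $b$ is

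$$\ell_b(\nu)=\frac1B\sum_{i=1}^B\nu^{(i)}\big(\hat f_{(b-1)B+i}\big).$$

**Algorithm 1** Learning with an Imagined Past

1. Input: learning rate $\eta$. For blocks $b=1,2,\dots$, perform steps 2–4.
2. Let $\nu_b$ minimize $\Psi+\eta\sum_{a<b}\ell_a$ over all plans.
3. If $b=1$, draw $W'\sim\nu_1^{(0)}$ and use it as the initial decisions. Otherwise, let $W$ be the last $m$ decisions. Draw $W'$ given $W$ from a coupling of $\nu_{b-1}^{(0)}$ and $\nu_b^{(0)}$ that minimizes $\mathbb E\,d(W,W')$.
4. Draw a string from $\nu_b$ conditioned on its first $m$ entries being $W'$. Play its last $B$ entries.

**Theorem 2.1.** *Under Assumptions 1–3, Algorithm 1 with $\eta=\gamma/\sqrt k$ satisfies*

$$R_T\le60\sqrt{sT}\;\Gamma_k(\mathcal K^m).$$

*A variant restricted to constant strings has regret at most $60\sqrt{mT}\,\Gamma_{T/m}(\mathcal K)$ against fixed decisions.*

*Proof.* We use Lemmas 2.2–2.4 below. Suppose that $\mathcal K$ is finite, and let $u$ be $p$-stationary. Since $p$ divides $B$, the law $\nu^*$ of $(u_{(b-1)B-m+1},\dots,u_{bB})$ is a plan and does not depend on $b$. The expected loss of $u$ in block $b$ is at least $B(\ell_b(\nu^*)-\varepsilon)$.

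By Lemma 2.3, each $\ell_b$ is 1-Lipschitz for $\bar\rho$, and $\Psi$ is 1-strongly convex for $\bar\rho$ with oscillation at most $12\gamma^2$. Strong convexity implies the growth condition of Lemma 2.4. Therefore

$$\bar\rho(\nu_{b-1},\nu_b)\le\eta,\qquad \sum_b\big(\ell_b(\nu_b)-\ell_b(\nu^*)\big)\le\frac{12\gamma^2}{\eta}+2k\eta .$$

The first inequality and Lemma 2.3(ii) give $\mathbb E\,d(W,W')\le\eta+2\varepsilon$. By Lemma 2.2, the player's expected loss in block $b$ is at most $B(\ell_b(\nu_b)+\eta+3\varepsilon)$. Hence

$$R_T\le B\Big(\frac{12\gamma^2}{\eta}+4k\eta+8k\varepsilon\Big)\le28B\gamma\sqrt k\le56\,\gamma\sqrt{sT}.$$

For compact $\mathcal K$, round each entry of $u$ to the net. This preserves $p$-stationarity and costs at most $D\le\Gamma_k(\mathcal K^m)$ in total. Passing to a subset does not increase $\Gamma_k$, so the first claim follows.

For the second claim, take $p=1$ and allow only plans supported on constant strings. Let $\mathcal X$ be the diagonal of $\mathcal K^m$, which is isometric to $\mathcal K$. The same proof applies. ∎

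It remains to prove the lemmas. The *imagined windows* of a block are the windows of the string drawn in step 4.

**Lemma 2.2.** *Run steps 3–4 with any plans and couplings that are determined by the losses. In block $b$ the drawn string has law $\nu_b$, and for $b>1$ the pair $(W,W')$ has the law of the chosen coupling. In every round of the block, the true and imagined windows are within distance $d(W,W')$, where $W=W'$ if $b=1$.*

*Proof.* The claim about laws holds for $b=1$. Suppose that the string of block $b-1$ has law $\nu_{b-1}$. Since $B\ge m$, its last $m$ entries were all played. Thus $W\sim\nu_{b-1}^{(B)}=\nu_{b-1}^{(0)}$. It follows that $(W,W')$ has the law of the coupling, that $W'\sim\nu_b^{(0)}$, and that the new string has law $\nu_b$.

The true and imagined windows begin with corresponding suffixes of $W$ and $W'$ and agree elsewhere. This gives the bound on their distance. ∎

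**Lemma 2.3.** *Let $\mu,\mu'$ be laws on $\mathcal X$.*

*(i) If $f$ is 1-Lipschitz, then $|\mu(\hat f)-\mu'(\hat f)|\le\rho(\mu,\mu')$.*

*(ii) Some coupling of $\mu$ and $\mu'$ has expected distance at most $\rho(\mu,\mu')+2\varepsilon$.*

*(iii) The function $\psi$ is 1-strongly convex for $\rho$, and $-6\gamma^2\le\psi\le0$.*

*Proof.* Telescoping along the chain gives

$$\hat f=f(w_{\mathcal X})+\sum_{j,A}\big(f(w_A)-f(w_{\operatorname{parent}(A)})\big)\mathbf 1_A .$$

The coefficient of $\mathbf 1_A$ is at most $\Delta_A$ in absolute value, which proves (i). Part (ii) follows from (i), the bound $|f-\hat f|\le\varepsilon$, and Kantorovich–Rubinstein duality.

For (iii), the definition of $\gamma$ gives

$$\sum_{j,A}2^{j/2}\Delta_A\,\mu(A)=\mathbb E_{w\sim\mu}\sum_{j=1}^J2^{j/2}\operatorname{diam}A_{j-1}(w)\le\sqrt2\,\gamma.\tag{3}$$

Let $\mu$ have full support and let $h$ be a signed measure. By Cauchy–Schwarz and (3),

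$$\Big(\sum_{j,A}\Delta_A|h(A)|\Big)^2\le\sqrt2\,\gamma\sum_{j,A}2^{-j/2}\Delta_A\frac{h(A)^2}{\mu(A)}=\nabla^2\psi(\mu)[h,h].$$

Strong convexity extends to all laws by continuity.

Finally, apply $z\ln(1/z)\le z\ln M+1/M$ with $M=2^{2^j}$. Using (3) and $\Delta_A\le\gamma$, we get

$$-\psi(\mu)\le\sqrt2\,\gamma\Big(\sqrt2\,\gamma+\gamma\sum_{j\ge1}2^{-j/2}\Big)\le6\gamma^2.\qquad∎$$

The last lemma is the standard analysis of the regularized leader, in a form that also serves in Section 3.

**Lemma 2.4.** *Let $\Psi$ be continuous, with oscillation at most $H$, on a compact convex set with a pseudometric $\bar\rho$. Suppose that for every linear $\ell$, every minimizer $v$ of $\Psi+\ell$, and every $v'$,*

$$(\Psi+\ell)(v')\ge(\Psi+\ell)(v)+\tfrac12\bar\rho(v,v')^2.\tag{4}$$

*Let $\ell_1,\ell_2,\dots$ be at most $2k$ linear functions that are 1-Lipschitz for $\bar\rho$, and let $v_b$ minimize $\Psi+\eta\sum_{a<b}\ell_a$. Then $\bar\rho(v_b,v_{b+1})\le\eta$, and $\sum_b(\ell_b(v_b)-\ell_b(v))\le H/\eta+2k\eta$ for every $v$.*

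*Proof.* Adding (4) for two consecutive objectives gives

$$\bar\rho(v_b,v_{b+1})^2\le\eta\big(\ell_b(v_b)-\ell_b(v_{b+1})\big)\le\eta\,\bar\rho(v_b,v_{b+1}).$$

Induction on the number of terms gives $\Psi(v_1)+\eta\sum_b\ell_b(v_{b+1})\le\Psi(v)+\eta\sum_b\ell_b(v)$. Together these prove both claims. ∎

### 2.2 A matching lower bound

**Theorem 2.5.** *Under Assumptions 1–3, every player has $R_T\ge c\sqrt{sT}\,\Gamma_k(\mathcal K^m)$ on some sequence of losses. If $m$ exceeds a universal constant, the losses can be taken to vanish on all constant windows. Against fixed decisions, every player has regret at least $c\sqrt{mT}\,\Gamma_{T/m}(\mathcal K)$ on some sequence.*

In particular, for large $m$ the convexity of $x\mapsto f_t(x,\dots,x)$ assumed in [AHM13] does not make benchmark (1) any easier.

We extend an $L$-Lipschitz function $g$ from a subset to the whole space by

$$x\mapsto\tfrac12\inf_y\{g(y)+L\,d(x,y)\}+\tfrac12\sup_y\{g(y)-L\,d(x,y)\}.\tag{5}$$

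This preserves $L$ and commutes with negation. A random function $g$ is *symmetric* if $-g$ has the same law as $g$. Put $q=\lceil m/2\rceil$.

*Proof.* We use Lemmas 2.6 and 2.7 below.

*Fixed decisions.* Take $g$ on $\mathcal K$ from Lemma 2.7, and let $h(w)=\frac1m\sum_{i\le q}g(w_i)$. This is a 1-Lipschitz function of the window. Apply Lemma 2.6 with $\mathcal P$ the constant sequences. It gives regret at least $c\sqrt{sT}\,\Gamma_k(\mathcal K)$. For $p=1$ the comparator is a fixed decision, which proves the last claim.

*Comparing powers.* Given a chain on $\mathcal K^l$, use $\mathcal A_{j-1}\times\mathcal A_{j-1}$ as level $j\ge1$ of a chain on $\mathcal K^{2l}$. This shows that $\Gamma_k(\mathcal K^{2l})\le5\,\Gamma_k(\mathcal K^l)$. Also, padding a word to at most twice its length shrinks distances by a factor of at most 2. Therefore

$$\Gamma_k(\mathcal K^m)\le2\cdot5^i\,\Gamma_k(\mathcal K^l)\qquad\text{whenever }l\le m\le2^il.\tag{6}$$

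For bounded $m$, the first claim now follows from the previous paragraph.

*Long memory.* We encode a point of a large power of $\mathcal K$ in a cycle, so that it can be read at every phase. For large $q$ there is a partition $\mathbb Z_q=I_0\cup I_1\cup I_2$ such that

$$|I_2|\ge q/4,\qquad |I_0\cap(I_1+a)|\ge q/10\quad\text{for all }a\ne0.$$

Indeed, under a uniformly random assignment these quantities have means $q/3$ and $q/9$. By the bounded differences inequality, each requirement fails with probability $e^{-\Omega(q)}$.

Choose $a_0,a_1\in\mathcal K$ at distance $D$. For $z\in\mathcal K^{I_2}$, let $C(z)\in\mathcal K^q$ equal $a_0$ on $I_0$, $a_1$ on $I_1$, and $z$ on $I_2$. These words have three properties.

- Rotations of $C(z)$ and $C(z')$ by the same amount are at distance at least $d(z,z')/4$.
- Rotations by different amounts are at distance at least $D/10$, because $a_0$ faces $a_1$ in at least $q/10$ positions.
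- Every rotation is at distance at least $D/10$ from every constant word, because $|I_0|,|I_1|\ge q/10$.

Take $g$ on $\mathcal K^{I_2}$ from Lemma 2.7. Set $h=g(z)/20$ on every rotation of $C(z)$, and $h=0$ on constant words. The three properties show that $h$ is well defined and $\frac12$-Lipschitz. Extend it to $\mathcal K^q$ by (5). The result is symmetric, and it is 1-Lipschitz when applied to the oldest $q$ entries of a window.

Let $\mathcal P$ consist of the cycles $C(z)$ started at a uniform phase. On such a cycle $h$ always equals $g(z)/20$. The two lemmas give

$$R_T\ge c\,s\sqrt k\;\Gamma_k(\mathcal K^{|I_2|}).$$

Since $|I_2|\ge m/8$, inequality (6) finishes the proof. ∎

**Lemma 2.6.** *Let $h$ be a symmetric random function of $q$ decisions, drawn from a finite set. Let $h_1,\dots,h_k$ be independent copies, and let $\mathcal P$ be a family of stationary sequences. An adversary whose losses are zero, or realizations of $-h$ applied to the oldest $q$ entries of the window, can force*

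$$R_T\ge\frac s8\,\mathbb E\sup_{P\in\mathcal P}\sum_{i=1}^k\mathbb E_P\,h_i .$$

*If $p=1$, the comparator may be taken from $\mathcal P$.*

*Proof.* A *run* consists of $L=m-q+1\ge m/2$ consecutive rounds that all use one fresh copy of $-h$. If the run starts in round $t_0$, its losses involve only decisions $x_t$ with $t\le t_0$. These are made before the copy is revealed, so the player's expected loss on the run is zero.

If $p<2m$, use $k$ consecutive runs. The claim follows because $L\ge s/4$.

If $p\ge2m$, mark $\lfloor p/2m\rfloor$ disjoint segments of length $2m$ in a period. In each of the first $k$ periods, put a run at the end of every segment. All windows of that run lie inside its segment. The comparator chooses one member of $\mathcal P$ for each marked segment and samples it afresh in every period. It fills unmarked rounds from an arbitrary member. This sequence is $p$-stationary, and $\lfloor p/2m\rfloor L\ge s/8$.

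In both cases, some realization of the losses attains the expected regret. ∎

For the next lemma we use two published facts.

**Separated trees** [Tal21, Section 3.1]. For every finite metric space $S$ there is a rooted tree whose leaves are distinct points of $S$, with the following properties. Each internal node $v$ has $n_v$ children and a label $r_v>0$. Labels decrease by a factor of at least 4 from parent to child. Leaves below different children of $v$ are at distance at least $r_v$. Every root-to-leaf path satisfies $\sum_vr_v\sqrt{\ln n_v}\ge c\,\gamma_2(S)$.

**Random walks.** The maximum of $M$ independent sums of $k$ independent uniform signs has expectation at least $c\sqrt{k\min\{k,\ln M\}}$.

**Lemma 2.7.** *On every compact metric space $\mathcal X$ there is a symmetric random 1-Lipschitz function $g$, drawn from a finite set, such that $|g|\le\operatorname{diam}\mathcal X$ and independent copies satisfy*

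$$\mathbb E\max_{x}\sum_{i=1}^kg_i(x)\ge c\sqrt k\;\Gamma_k(\mathcal X).$$

*Proof.* We first find $S\subseteq\mathcal X$ with $|S|\le2^k+1$ and $\Gamma_k(\mathcal X)\le8\gamma_2(S)$. If $|\mathcal X|\le2^{2^J}$, take $S=\mathcal X$. Otherwise choose $2^{2^J}+1$ points, each as far as possible from its predecessors. Let $\delta$ be their least pairwise distance. Every point of $\mathcal X$ is then within $\delta$ of $S$.

In any chain on $S$, some cell of level $J$ contains two points, so $2^{J/2}\delta\le\gamma_2(S)$. Extending a chain to $\mathcal X$ through a nearest-point map adds at most $2\delta$ to each diameter. Thus

$$\Gamma_k(\mathcal X)\le\gamma_2(S)+2\delta\sum_{j\le J}2^{j/2}\le8\gamma_2(S).$$

Take a separated tree for $S$, and put an independent uniform sign on each edge. For a leaf $x$, let $g(x)=\frac38\sum_vr_v\sigma_{v,x}$. Here $v$ runs over the internal nodes above $x$, and $\sigma_{v,x}$ is the sign of the edge from $v$ toward $x$. If the paths to $x$ and $x'$ split at $v$, then

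$$|g(x)-g(x')|\le\tfrac38\cdot2\cdot\tfrac43\,r_v\le d(x,x').$$

Given $k$ copies, descend from the root, always taking the edge with the largest sum of signs. The signs below a node are independent of the choices that led to it, and $\ln n_v\le2k$. By the two facts above, the expected value of $\sum_ig_i$ at the final leaf is at least $c\sqrt k\,\gamma_2(S)$.

Extend $g$ by (5) and subtract its value at a fixed point. That value has mean zero, so the lower bound is preserved. ∎

### 2.3 Explicit rates

**Corollary 2.8.** *Under Assumptions 1–3, let $\tau=m\max\{m,p\}$ for benchmark (1), and let $\tau=m$ for fixed decisions. The minimax regret is:*

*(a) $\Theta(\min\{T,\sqrt{\tau T\ln N}\})$ for $N\ge2$ points with the discrete metric;*

*(b) $\Theta(\min\{T,\sqrt{\tau nT}\})$ for the Euclidean unit ball or sphere in $\mathbb R^n$;*

*(c) $o(T)$ if and only if $\tau=o(T)$, for any fixed $\mathcal K$, when $m$ and $p$ may grow with $T$.*

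*Proof.* We estimate $\Gamma_k(\mathcal K^l)$ for $l\in\{1,m\}$. Suppose that for each $j$, the space $\mathcal K^l$ is covered by $2^{2^j}$ sets of diameter at most $\delta_j\le D$. The common refinement of the covers with index below $j$ can serve as level $j$ of a chain. Hence

$$\Gamma_k(\mathcal K^l)\le D+\sqrt2\sum_{j<J}2^{j/2}\delta_j .$$

Now use products of covers of $\mathcal K$. In (a), $\delta_j=0$ once $2^j\ge l\log_2N$. In (b), $\delta_j=O(2^{-2^j/(nl)})$. In (c), for any $\delta>0$ we have $\delta_j\le\delta$ once $2^j\ge C_\delta\,l$. These give the upper bounds.

Conversely, suppose that $\mathcal K$ has $N\ge2$ points at pairwise distance at least $\delta$. The Gilbert–Varshamov bound gives at least $\max\{2,N^{cl}\}$ words at pairwise distance at least $\delta/4$. Any partition with fewer cells puts two of them together. So

$$\Gamma_k(\mathcal K^l)\ge c\,\delta\sqrt{\min\{k,\,l\ln N\}}.$$

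Use all points in (a), a packing of $2^{\Omega(n)}$ points at constant distance in (b), and two points in (c). ∎

## 3 Application to finance

### 3.1 Problem definition

Let $y_t\in\mathbb R^n$ be asset prices and let $x_t\in\mathbb R^n$ be portfolio weights. The mean reversion criterion of [AHM13] is

$$f_t(x_{t-m+1},\dots,x_t)=\Big(\sum_{i=0}^{m-1}x_{t-i}^\top y_{t-i}\Big)^2-\lambda\sum_{i=0}^{m-1}\big(x_{t-i}^\top y_{t-i}\big)^2.\tag{7}$$

They play unit vectors and obtain regret of order $T^{3/4}$ against fixed portfolios. The later version [AHM15] improves the dependence on $T$ to $\tilde O(\sqrt T)$ for the same benchmark.

Fixed portfolios need not minimize (7). Suppose that $y_t=y\neq0$, that $m$ is even, and that $0<\lambda\le m$. Every fixed portfolio then has nonnegative loss, while alternating between $\pm y/\|y\|$ has loss $-\lambda m\|y\|^2$. This example also shows that rebalancing alone can lower the criterion. Our guarantees concern the stated losses and make no claim about trading profit.

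We treat all quadratic losses with memory, so terms such as a quadratic rebalancing cost may be added. For a window $w\in\mathbb R^{mn}$, write $\tilde w=(1,w/\sqrt m)$. A quadratic loss is *normalized* if

$$f_t(w)=\tilde w^\top Q_t\tilde w,\qquad Q_t=Q_t^\top,\qquad\|Q_t\|_{\rm op}\le1 .$$

If $\|y_t\|\le Y$, then (7) is normalized after division by $m\max\{m,\lambda\}Y^2$.

On the unit sphere such losses are $O(1)$-Lipschitz for $r=2$. Corollary 2.8 therefore gives regret $O(\sqrt{smnT})$ with unit vectors, though not efficiently. We now impose the *mean-square constraint* instead: the player and the comparator must satisfy

$$\mathbb E\|x_t\|^2=\mathbb E\|u_t\|^2=1\quad\text{for every }t.$$

This relaxes the player's constraint and enlarges the benchmark.

### 3.2 Parameter setting

1. The values $s,k,B$ are as before, $r=2$, and $M=mn+1$.
2. Let $Z\succeq0$ be a second-moment matrix of $(1,x_{1-m},\dots,x_B)$, so $Z_{00}=1$. Let $Z^{(i)}$ be the second-moment matrix of $\tilde w$ for the window $w=(x_{i-m+1},\dots,x_i)$. It is linear in $Z$.
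3. Let $\mathcal Z$ be the set of such $Z$ in which the diagonal block of each $x_i$ has trace 1 and $Z^{(0)}=Z^{(B)}$. This set is compact and convex, and each $Z^{(i)}$ has trace 2. Every $Z\in\mathcal Z$ determines a Gaussian law, which is a plan.
4. Put $\psi(X)=4\operatorname{Tr}(X\ln X)$ and $\rho(X,X')=\sqrt8\,\|X^{1/2}-X'^{1/2}\|_F$. Define $\Psi$ and $\bar\rho$ on $\mathcal Z$ by (2).
5. Put $\ell_b(Z)=\frac1B\sum_{i=1}^B\operatorname{Tr}\big(Q_{(b-1)B+i}Z^{(i)}\big)$.

### 3.3 Algorithm and analysis

**Algorithm 2** Gaussian Plans

1. Input: learning rate $\eta$. For blocks $b=1,2,\dots$, perform steps 2–3.
2. Let $Z_b$ minimize $\Psi+\eta\sum_{a<b}\ell_a$ over $\mathcal Z$, and let $\nu_b$ be its Gaussian law.
3. Perform steps 3–4 of Algorithm 1, using the coupling of Lemma 3.2(iii).

**Theorem 3.1.** *For normalized quadratic losses chosen obliviously, Algorithm 2 with $\eta=\sqrt{\ln M/k}$ obeys the mean-square constraint. Against all $p$-stationary sequences that obey it,*

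$$R_T\le52\sqrt{sT\ln(mn+1)}.$$

*Given Gaussian sampling, the same bound with a larger constant is attained in time polynomial in $s$, $n$ and $\log T$ per block.*

*Proof.* We check the hypotheses of Lemma 2.4, using Lemma 3.2 below. The oscillation of $\Psi$ is at most $16\ln M$. By part (i), each $\ell_b$ is 1-Lipschitz for $\bar\rho$.

The set $\mathcal Z$ contains the positive definite matrix $\operatorname{diag}(1,I/n)$. Since $z\ln z$ has slope $-\infty$ at zero, all the matrices $Z^{(i)}$ are positive definite at a minimizer of $\Psi$ plus a linear function. First-order optimality and part (ii) then give (4). Consequently $\bar\rho(Z_{b-1},Z_b)\le\eta$, and for every $Z\in\mathcal Z$,

$$\sum_b\big(\ell_b(Z_b)-\ell_b(Z)\big)\le\frac{16\ln M}{\eta}+2k\eta .$$

The second moments of any admissible comparator give one such $Z$, which is the same in all blocks.

The proof of Lemma 2.2 applies to Gaussian plans without change. It shows that $\mathbb E\|x_t\|^2=1$, and that the imagined windows of block $b$ have total expected loss $B\ell_b(Z_b)$.

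Let $w$ and $w'$ be the true and imagined windows in some round. Both $\tilde w$ and $\tilde w'$ have mean squared norm 2. By part (iii), $(\mathbb E\|\tilde w-\tilde w'\|^2)^{1/2}\le\frac54\eta$. Cauchy–Schwarz gives

$$\mathbb E|f_t(w)-f_t(w')|=\mathbb E\big|(\tilde w-\tilde w')^\top Q_t(\tilde w+\tilde w')\big|\le\tfrac54\eta\cdot2\sqrt2\le4\eta .$$

Thus

$$R_T\le B\Big(\frac{16\ln M}{\eta}+10k\eta\Big)=26B\sqrt{k\ln M}\le52\sqrt{sT\ln M}.$$

Step 2 is a convex program over matrices of order $O(sn)$, with a known strictly feasible point. The ellipsoid method finds a feasible solution with objective error at most $\eta^2$ in polynomial time. By (4), this solution is within $\sqrt2\,\eta$ of $Z_b$ in $\bar\rho$, which affects only the constant. Step 3 samples from conditional Gaussian laws and needs only linear algebra. ∎

**Lemma 3.2.** *Let $X,X'\succeq0$ have trace 2, with $X_{00}=X'_{00}=1$.*

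*(i) If $\|Q\|_{\rm op}\le1$, then $|\operatorname{Tr}Q(X-X')|\le\rho(X,X')$.*

*(ii) If $X'\succ0$, then $\psi(X)-\psi(X')-\langle\nabla\psi(X'),X-X'\rangle\ge\frac12\rho(X,X')^2$.*

*(iii) There are jointly Gaussian vectors $\xi,\xi'$ with $\xi_0=\xi'_0=1$ and second moments $X,X'$ such that $(\mathbb E\|\xi-\xi'\|^2)^{1/2}\le\frac54\rho(X,X')$.*

*Proof.* Put $S=X^{1/2}$, $S'=X'^{1/2}$ and $\delta=\|S-S'\|_F$. Part (i) follows from the identity $X-X'=(S-S')S+S'(S-S')$ and from $\|S\|_F=\|S'\|_F=\sqrt2$.

For (ii), let $(\alpha_i,v_i)$ and $(\beta_j,v'_j)$ be the eigenpairs of $X$ and $X'$. The left side equals

$$4\sum_{i,j}\langle v_i,v'_j\rangle^2\Big(\alpha_i\ln\frac{\alpha_i}{\beta_j}-\alpha_i+\beta_j\Big)\ge4\sum_{i,j}\langle v_i,v'_j\rangle^2\big(\sqrt{\alpha_i}-\sqrt{\beta_j}\big)^2=4\delta^2 .$$

The inequality is $\ln z\le z-1$ at $z=\sqrt{\beta_j/\alpha_i}$, and it is immediate if $\alpha_i=0$.

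For (iii), the vectors $a=Se_0$ and $a'=S'e_0$ have unit length, and $\|a-a'\|\le\delta$. With a single standard Gaussian vector $g$, set

$$\zeta=a+(I-aa^\top)g,\qquad\zeta'=a'+(I-a'a'^\top)g,\qquad\xi=S\zeta,\qquad\xi'=S'\zeta'.$$

Then $\xi_0=a^\top\zeta=1$. Also $\mathbb E\zeta\zeta^\top=I$, so $\mathbb E\xi\xi^\top=X$. The same holds for $\xi'$. Moreover,

$$\mathbb E\|\zeta-\zeta'\|^2=\|a-a'\|^2+\|aa^\top-a'a'^\top\|_F^2\le3\delta^2 .$$

Write $\xi-\xi'=(S-S')\zeta+S'(\zeta-\zeta')$. Its root mean square norm is at most $(1+\sqrt6)\delta\le\frac54\rho(X,X')$. ∎

### 3.4 Optimality and hardness

**Theorem 3.3.** *For normalized quadratic losses, an oblivious adversary and the mean-square constraint, the minimax regret is $\Theta(\min\{T,\sqrt{sT\ln(mn+1)}\})$.*

*Proof.* The upper bound is Theorem 3.1 together with the trivial bound $4T$.

For the lower bound, take $1\le i\le n$ and $0\le l\le\lfloor q/2\rfloor$. Let $\Pi_{i,l}$ project $\mathbb R^{qn}$ onto the span of the sequences $e_i\cos(2\pi lt/q)$ and $e_i\sin(2\pi lt/q)$, where $1\le t\le q$. These projections are mutually orthogonal, and there are at least $mn/4$ of them. With independent uniform signs $\sigma_{i,l}$, the function

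$$h(w)=\frac1m\sum_{i,l}\sigma_{i,l}\,w^\top\Pi_{i,l}\,w$$

gives a normalized loss.

Let $\theta$ be a uniform angle. The sequence $u_t=\sqrt2\,e_i\cos(2\pi lt/q+\theta)$ is stationary and obeys the mean-square constraint. Under it, $h$ has expectation $\sigma_{i,l}\,q/m$. If there are at least two projections, Lemma 2.6 and the random walk bound give

$$R_T\ge c\,s\sqrt{k\min\{k,\ln(mn+1)\}},$$

as required. If there is only one, then $n=1$ and $m\le2$. In that case use $h(w)=\pm w_1/\sqrt m$ and the two constant sequences $\pm1$. ∎

Unless NP = RP, some relaxation of the exact constraint is necessary for efficiency over this class of losses.

**Proposition 3.4.** *Let $n=p=1$, and require the player and the comparator to use unit vectors. Unless NP = RP, no algorithm running in time $\operatorname{poly}(m,T)$ guarantees $R_T\le\operatorname{poly}(m)\,T^{1-\delta}$, with a fixed $\delta>0$, for all normalized quadratic losses.*

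*Proof.* Computing the clique number $\omega$ of a circulant graph on $\mathbb Z_m$ is NP-hard [CGV98]. For $w\in\{\pm1\}^m$, put $b_i=(1+w_i)/2$ and

$$\phi(w)=-\sum_ib_i+\sum_{\substack{i<j\\ i,j\text{ nonadjacent}}}b_ib_j .$$

Deleting one endpoint of each nonadjacent pair in $\{i:b_i=1\}$ leaves a clique of size at least $-\phi(w)$. Hence $\min\phi=-\omega$. Since $\phi$ is invariant under rotation, a cycle attains this minimum in every window.

Use the normalized loss $\phi/(Cm^2)$ in every round, for a sufficiently large constant $C$. For some $T$ polynomial in $m$, the assumed guarantee gives $\mathbb E\phi\le-\omega+\frac12$ at a uniformly random round. As $\phi$ is integer valued, that window yields a maximum clique with probability at least $\frac12$. ∎

## 4 Conclusion

For Lipschitz losses with full information and an oblivious adversary, memory has two separate effects. It reduces the number of independent opportunities to learn from $T$ to $T/m$, which accounts for the factor $\sqrt{mT}$ conjectured in [AHM13]. If the player competes with the best stationary response, it also replaces the geometry of $\mathcal K$ by that of $\mathcal K^m$. Theorems 2.1 and 2.5 show that these effects determine the minimax regret up to universal constants. For quadratic losses under a mean-square constraint, the second effect is only logarithmic, and the optimal rate is attained efficiently.

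We leave two questions open. The first is whether quadratic losses admit $\sqrt T$ regret against stationary sequences, with logarithmic dependence on $n$, when every decision must be a unit vector and computation is unrestricted. The second is to find the corresponding characterization under bandit feedback.
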